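# On the Pareto Frontier of Language Generation: Four Trade-Offs Between Hallucination and Mode Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model should rarely produce invalid strings, and it should not abandon valid ones. Kalavasis, Mehrotra, and Velegkas [KMV25, STOC] showed that, for a broad class of models, the exact forms of these requirements conflict unless the language can be identified in the limit. They asked for the Pareto frontier: how much mode collapse does a given hallucination rate force?

We answer this question with mode collapse measured by log-loss. An algorithm receives $n$ random strings from an unknown language in a known collection, together with an arbitrary pretrained model, and returns a new model. Let $h$ be the probability that the new model produces an invalid string, and let $m$ be the log-loss it adds to the pretrained one.

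We show that every collection, countable or not, has one of four frontiers. For identifiable collections, both errors can be exponentially small. Every other collection has one of the frontiers
$$e^{-nh}+e^{-nm}=1,\qquad e^{-nh}+e^{-m}=1,\qquad e^{-h}+e^{-m}=1,$$
up to an at most near-logarithmic rescaling of the axes. The first holds for countable unions of classes of finite star number, the second for the remaining countable unions of classes of finite VC dimension, and the third for everything else.

The trade-off is therefore much milder than the exact impossibility results suggest. For every countable collection, any subexponential hallucination rate can be reached at vanishing cost in log-loss, without negative examples.

## 1 Introduction

Since Gold [Gol67] and Angluin [Ang80, Ang88], the central difficulty in learning a language from examples has been that the learner never sees what is invalid. A string absent from the data may be wrong, or it may be rare. Language models face the same ambiguity. A model that keeps such strings risks *hallucination*, and a model that suppresses them risks *mode collapse*.

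Kleinberg and Mullainathan [KM24] proved that hallucination alone can be avoided for every countable collection of languages. Kalavasis, Mehrotra, and Velegkas [KMV25] moved the problem to a statistical setting and also required the generator to cover the whole language. For generators with decidable support, they showed that this is as hard as identifying the language. Later work removed the restriction on the generator [CP25, KMV26].

These results concern a generator with no error of either kind. They do not say whether the unavoidable errors are large. Open Question 2 of [KMV25] asks for the whole curve, and it is the subject of this paper.

> *For a given collection of languages and a given hallucination rate, how much mode collapse is unavoidable?*

### 1.1 Informal Results

#### 1.1.1 Setup and Definitions

Let $\mathcal X$ be a countably infinite set of strings. A language is a nonempty subset of $\mathcal X$. A collection $\mathcal L$ is any set of languages, possibly uncountable. A distribution $P$ is *valid* for the target $K\in\mathcal L$ if $\operatorname{supp}(P)=K$. The training data are $S=(X_1,\dots,X_n)\sim P^n$.

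As in [KV24], the hallucination rate of a distribution $G$ is $G(\mathcal X\setminus K)$. Once this rate may be positive, breadth cannot be measured by support, since an arbitrarily small perturbation gives any model full support. We use $\mathrm{KL}(P\|G)$, the quantity from which [KMV25] derive their notion of breadth. It equals the log-loss up to a term independent of $G$, and it bounds the $P$-mass of $\{x:G(x)\le P(x)/8\}$.

On an infinite domain, no estimator makes this divergence small for every $P$, even if it may hallucinate freely [GPM94]. To isolate the part caused by avoiding hallucination, we compare with a *base model* $\pi$. A generating algorithm is a sequence of maps $(S,\pi)\mapsto G_n(S,\pi)$ whose outputs are distributions on $\mathcal X$.

**Definition 1 (Hallucination and Mode Collapse).** For $P$ valid for $K$, let
$$\mathrm{hal}_n(P)=\sup_{\pi}\ \mathbb E_{S\sim P^n}\,G_n(S,\pi)(\mathcal X\setminus K),$$
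$$\mathrm{col}_n(P)=\sup_{\pi:\,\mathrm{KL}(P\|\pi)<\infty}\Big\{\mathbb E_{S\sim P^n}\,\mathrm{KL}\big(P\,\|\,G_n(S,\pi)\big)-\mathrm{KL}(P\|\pi)\Big\}.$$

The suprema let $\pi$ be the result of any pretraining procedure run on independent data.

**Definition 2 (Achievable Rates).** Let $h(n)\in(0,1)$ tend to $0$, and let $m(n)\ge0$. The pair $(h,m)$ is *achievable* for $\mathcal L$ if some algorithm satisfies, for every valid $P$ and all $n\ge n_0(P)$,
$$\mathrm{hal}_n(P)\le h(n)\qquad\text{and}\qquad\mathrm{col}_n(P)\le m(n).$$

These are distribution-dependent rates, as in [BHM+21, KMV25]. Placing the dependence on $P$ in $n_0$ makes constants in the rates meaningful.

#### 1.1.2 Main Results

Define
$$\Phi(t)=-\ln(1-e^{-t}),\qquad t>0.$$
Thus $b=\Phi(a)$ is the symmetric curve $e^{-a}+e^{-b}=1$. We have $\Phi(t)\sim\ln(1/t)$ as $t\to0$ and $\Phi(t)\sim e^{-t}$ as $t\to\infty$.

**Informal Theorem 1 (see Theorem 3.1).** *The frontier of a collection is given by the first row whose condition it satisfies.*

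| Type | Condition | Frontier | Example |
|---|---|---|---|
| I | identifiable in the limit | $h,m$ exponentially small | finite collections |
| II | countable union of classes of finite star number | $m\approx\Phi(nh)/n$ | regular languages |
| III | countable union of classes of finite VC dimension | $m\approx\Phi(nh)$ | half-planes with real coefficients |
| IV | any collection | $m\approx\Phi(h)$ | all infinite languages |

The same curve appears three times. The sample size rescales both of its axes in Type II, one axis in Type III, and neither in Type IV.

Countable collections, which form the setting of [KMV25], have Type I or II. For them the answer is sharper.

**Informal Theorem 2 (see Theorem 3.2).** *For subexponential $h$, all countable non-identifiable collections have the frontier $m\approx\Phi(nh)/n$, with constants independent of the collection.*

For example, for context-free languages the optimal cost of hallucination rate $n^{-10}$ is $\Theta(\log n/n)$. The optimal cost of rate $e^{-\sqrt n}$ is $\Theta(1/\sqrt n)$.

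### 1.2 Technical Overview

**A Natural Strategy.** One could remove from $\pi$ every string that some consistent language excludes. This can remove everything outside the training set, even in VC dimension one. It also incurs infinite log-loss as soon as a valid string is removed.

*A. Capping instead of deleting.* We reduce the mass outside a set $A$ to a level $a$ and renormalize. If the data distribution has mass at most $a$ outside $A$, this cannot increase the log-loss, whatever the base model is. For finite star number, we cap once, at the intersection of the consistent languages. For finite VC dimension, we cap repeatedly at individual consistent languages. Each round raises the probability of a training string, so the process stops.

*B. From an algorithm to a decomposition of the collection.* For the lower bounds we must handle an arbitrary collection and an arbitrary threshold $n_0(P)$. By the Baire category theorem, each language has a ball of distributions in which one threshold works on a dense set. There are only countably many rational balls and thresholds. The algorithm therefore covers the collection by countably many classes, on each of which it behaves uniformly. If the collection fails the condition in a row of the table, these classes supply the corresponding hard configuration.

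*C. Where the curve comes from.* Suppose a string has mass $p>h$ and might be invalid. It is unseen with probability about $e^{-np}$. In that event the algorithm must reduce its mass to about $h$, even if the base model is perfect. Choosing $p$ slightly above $h+1/n$ gives a cost of about $p\,\Phi(nh)$. Every non-identifiable collection supplies one such string, and a Type III collection supplies order $1/p$ of them at once.

### 1.3 Additional Results for Missed Mass

The question in [KMV25] is phrased in terms of missed probability mass. We therefore also consider the mass an algorithm removes from a base model that was already correct:
$$\mathrm{miss}_n(P)=\mathbb E_{S\sim P^n}\sum_x\big(P(x)-G_n(S,P)(x)\big)_+ .$$
The hallucination guarantee must still hold for every base model. The same four types appear, and the same algorithms attain the bounds. The three nontrivial frontiers become $e^{-nh}/n$, $e^{-nh}$, and a constant (Theorem 3.5).

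### 1.4 Takeaways, Discussion, and Open Problems

For a non-identifiable collection, an exponentially small hallucination rate forces a constant loss. This is the quantitative counterpart of the impossibility in [KMV25]. In Type II, every subexponential rate is compatible with vanishing loss. In Types I–III, positive examples alone bring hallucination almost to $\log n/n$ at superpolynomially small cost.

Our results are information-theoretic and impose no computability requirement. They also leave a logarithmic factor undetermined for individual Type III collections. Theorem 3.4 shows that this factor is necessary for some of them.

**Open Question 1.** Which finer invariant locates the transition of a given Type III collection between $h\approx1/n$ and $h\approx\log n/n$?

**Open Question 2.** For which natural collections can the frontier be reached in polynomial time?

### 1.5 Further Related Works

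**Theory on Hallucinations.** The closest work is by Wu, Grama, and Szpankowski [WGS24]. For VC dimension $d$, they show that $O((d/h)\log(1/h))$ examples suffice for a model with hallucination rate $h$ that scores as well as $P$ on an information measure such as entropy. They also prove a lower bound for a worst-case class. Their learner optimizes over distributions with little mass outside each consistent language, and our Type III algorithm uses the same feasible set. We control the log-loss, study the whole trade-off, and prove lower bounds for every collection.

Validity constraints with query access are studied in [HKKT18, RC24]. Learning to sample uniformly from a language is studied in [KLZ26].

**Language Generation.** In the online model, Kleinberg and Wei [KW25] measure breadth by density. Recent papers relate breadth to how often the generator errs [GMDT26, SBC26, PWZ26]. These works have no data distribution and do not give learning curves. Statistical rates for list identification and for agnostic generation appear in [CPT25, HP26].

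**Tools.** Capping is an information projection [Csi75]. The closure algorithm goes back to Natarajan [Nat87], and we analyze it with the block argument of [BHMZ20]. Lemma 5.4 is the $\varepsilon$-net theorem [HW87], with the sharp exponent obtained by the method of [KPW92]. Countable unions of VC classes characterize non-uniform PAC learning [BI94]. Our category argument is a distributional analogue of locking sequences [BB75].

## 2 Model and Preliminaries

**Notation.** We write $A^c=\mathcal X\setminus A$, and use $S$ also for the set of sampled strings. The distributions supported within $A$ form a complete metric space $\Delta(A)$ under total variation distance $\mathrm{TV}$. We write $\delta_x$ for a point mass and $U_Z$ for the uniform distribution on a finite set $Z$. We usually omit the argument $n$ from sequences, which need only be defined for large $n$.

Outputs may put mass on training strings. We consider only deterministic maps $G_n$: averaging the output over internal randomness preserves $\mathrm{hal}_n$ and, by convexity, does not increase $\mathrm{col}_n$ or $\mathrm{miss}_n$.

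**Definition 3 (Identifiability).** A *tell-tale* of $K\in\mathcal L$ is a finite $T\subseteq K$ such that no $L\in\mathcal L$ satisfies $T\subseteq L\subsetneq K$. We call $\mathcal L$ *identifiable* if it is countable and each of its languages has a tell-tale.

This is Angluin's condition [Ang80] for identification in the limit, without its computability requirement.

**Definition 4 (Star Number).** A finite set $F$ is a *star* of a class $\mathcal C$ if, for each $x\in F$, some $L\in\mathcal C$ has $F\setminus L=\{x\}$. The *star number* of $\mathcal C$ is the supremum of the sizes of its stars.

This is the star number of [HY15] centered at the all-positive labeling; see [Han24]. Shattered sets are stars, so it is at least the VC dimension. It is subadditive under unions, and it is at most one for a single language.

**Definition 5 (Types).** A collection has the first of the following types that applies:

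- *Type I:* it is identifiable.
- *Type II:* it is a countable union of classes of finite star number.
- *Type III:* it is a countable union of classes of finite VC dimension.
- *Type IV:* otherwise.

**Standard Facts.** We use the following.

1. *(Baire.)* If countably many sets cover a nonempty open set $O$ of a complete metric space, then one of them is dense in a nonempty open subset of $O$.
2. *(Sauer–Shelah.)* A class of VC dimension at most $d$ induces at most $(M+1)^d$ subsets of $M$ points. Consequently, finite unions of classes of finite VC dimension have finite VC dimension.
3. *([KB80].)* A $\mathrm{Bin}(M,p)$ variable is at least $\lfloor Mp\rfloor$ with probability at least $1/2$.

Since $1-e^{-z}\le\min\{1,z\}$, we also have
$$\Phi(t)=\int_t^\infty\frac{e^{-z}}{1-e^{-z}}\,dz\ \ge\ \max\Big\{e^{-t},\ \int_t^\infty\frac{e^{-z}}z\,dz,\ \ln\frac1t\Big\}.\tag{1}$$

**Example 1.** The languages $\{(x,y)\in\mathbb Q^2:y>ax+b\}$, for $a,b\in\mathbb R$, have finite VC dimension. In any countable decomposition, some class has parameters dense near a rational point $(a_0,b_0)$. Any finite set of rational points on $y=a_0x+b_0+x^2$ with small $|x|$ is a star of that class, as one sees by slightly raising the tangents. So this collection has Type III.

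The collection of all infinite languages has Type IV. In any countable decomposition, some class is dense in a cylinder of $\{0,1\}^{\mathcal X}$, and so shatters arbitrarily large sets.

## 3 Overview of Results

Throughout, $h\to0$ is any hallucination rate, $\varepsilon\in(0,1)$ is fixed, and $\omega\to\infty$ is any sequence, however slowly growing.

### 3.1 Results for the Pareto Frontier

**Theorem 3.1 (Four Frontiers).** *Let $\mathcal L$ be any collection. Each lower bound below holds for all large $n$, with some $c>0$ independent of $n$.*

- ***Type I.*** *Some algorithm has $\mathrm{hal}_n(P),\mathrm{col}_n(P)\le C_Pe^{-c_Pn}$ for every valid $P$, where $C_P,c_P>0$.*

- ***Type II.*** *The pair $\big(h,\ \omega\,\Phi((1-\varepsilon)nh)/n\big)$ is achievable. Every achievable $(h,m)$ satisfies*
$$m\ge c\,\Phi((1+\varepsilon)nh)/n.$$

- ***Type III.*** *The pair $\big(h,\ \Phi(nh/(\omega\ln n))\big)$ is achievable. If $nh/\ln n\to\infty$, so is $\big(h,\ \Phi((1-\varepsilon)nh)\big)$. Every achievable $(h,m)$ satisfies*
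$$m\ge c\,\Phi((1+\varepsilon)nh).$$

- ***Type IV.*** *The pair $(h,\Phi(h))$ is achievable. Every achievable $(h,m)$ satisfies*
$$m\ge c\,\Phi(h).$$

**Theorem 3.2 (Countable Collections).** *Let $\mathcal L$ be countable and not identifiable, and suppose $\ln(1/h)=o(n)$. Then $\big(h,\ 4\,\Phi((1-\varepsilon)nh)/n\big)$ is achievable. Every achievable $(h,m)$ satisfies $m\ge c_\varepsilon\Phi((1+\varepsilon)nh)/n$ for all large $n$, where $c_\varepsilon>0$ depends only on $\varepsilon$.*

Substituting rates into Theorem 3.1 gives an exact meaning to each boundary between types.

**Corollary 3.3.** *For every collection:*

1. *Some pair with $h,m=o(1/n)$ is achievable if and only if it has Type I.*
2. *Some pair with $h=O(1/n)$ and $m\to0$ is achievable if and only if it has Type I or II. In that case every $h$ with $\ln(1/h)=o(n)$ is achievable with some $m\to0$.*
3. *Some pair with $m\to0$ is achievable if and only if it does not have Type IV. In that case every $h$ with $nh/\ln n\to\infty$ is achievable with $m=e^{-nh/2}$.*

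### 3.2 Results on Tightness

The factors $\omega$ and $\omega\ln n$ in Theorem 3.1 cannot be removed.

**Theorem 3.4.**

1. *There is a Type II collection for which every achievable pair satisfies $nm/\Phi((1+\varepsilon)nh)\to\infty$.*
2. *There is a Type III collection for which every achievable pair with $m\to0$ satisfies $nh/\ln n\to\infty$.*

### 3.3 Results for Missed Mass

**Theorem 3.5.** *Theorem 3.1 remains true when $\mathrm{col}_n$ is replaced by $\mathrm{miss}_n$ and $\Phi(t)$ is replaced by $e^{-t}$.*

## 4 Organization of the Rest of the Paper

- Section 5 proves the upper bounds in Theorems 3.1, 3.2, and 3.5.
- Section 6 proves their lower bounds.
- Section 7 proves Theorem 3.4.

## 5 Proofs from Sections 3.1 and 3.3 (Upper Bounds)

If $\pi(X_1)=0$, our algorithms output $\delta_{X_1}$. This output does not hallucinate, and the case has probability zero when $\mathrm{KL}(P\|\pi)<\infty$. We may therefore assume $\pi(X_1)>0$.

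### 5.1 The Capping Operation

Let $G$ be a distribution with $G(A)>0$, let $a\in(0,1)$, and put $v=G(A^c)$. If $v\le a$, define $\mathrm{Cap}(G,A,a)=G$. Otherwise define
$$\mathrm{Cap}(G,A,a)(x)=\begin{cases}G(x)\,\dfrac{1-a}{1-v},&x\in A,\\[2mm] G(x)\,\dfrac av,&x\notin A.\end{cases}$$
The result has mass at most $a$ outside $A$. Every set $A$ used below contains $X_1$, so the operation is always defined.

**Lemma 5.1 (Cost of Capping).** *Suppose $\mathrm{KL}(P\|G)<\infty$, and let $u=P(A^c)$. If $u\le a$, capping does not increase $\mathrm{KL}(P\|G)$. If $u>a$, the increase is at most $u\ln(u/a)$. If $G=P$, the mass removed is $(u-a)_+$.*

*Proof.* The last claim follows from the definition. For the others we may assume $v>a$. The increase is then $\psi(v)-\psi(a)$, where
$$\psi(y)=u\ln y+(1-u)\ln(1-y).$$
This function increases for $y<u$ and decreases for $y>u$. If $u\le a<v$, the difference is therefore nonpositive. If $u>a$, it is at most
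$$u\ln\frac ua+(1-u)\ln\frac{1-u}{1-a}\le u\ln\frac ua.\qquad\blacksquare$$

**Lemma 5.2 (From Tails to the Curve).** *Suppose $A=A(S)$ contains $X_1$ and satisfies $\Pr[P(A^c)>y]\le Be^{-\lambda y}$ for all $y>0$. Then the output $\mathrm{Cap}(\pi,A,a)$ has*
$$\mathrm{hal}_n\le a+\Pr[A\not\subseteq K],\qquad \mathrm{col}_n\le\frac{2B}\lambda\Phi(\lambda a),\qquad \mathrm{miss}_n\le\frac B\lambda e^{-\lambda a}.$$

*Proof.* When $A\subseteq K$, the output has mass at most $a$ outside $K$. This gives the first bound. Put $u=P(A^c)$. Lemma 5.1 and integration by parts give
$$\mathrm{col}_n\le\int_a^\infty\Big(1+\ln\frac ya\Big)\Pr[u>y]\,dy\le\frac B\lambda\Big(e^{-\lambda a}+\int_{\lambda a}^\infty\frac{e^{-z}}z\,dz\Big).$$
Now apply (1). Finally, $\mathrm{miss}_n=\int_a^\infty\Pr[u>y]\,dy$. $\blacksquare$

### 5.2 Type I and Countable Collections

List the languages without repetition as $L_1,L_2,\dots$, and let $K=L_z$. Let $W$ contain one string of $K\setminus L_i$ for each $i<z$ with $K\not\subseteq L_i$. A fixed finite subset of $K$ fails to appear in the sample with probability exponentially small in $n$.

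**Type I.** Fix tell-tales $T_i$. Let $A$ be the first $L_i$ with $T_i\subseteq S\subseteq L_i$, or $\mathcal X$ if there is none. Output $\mathrm{Cap}(\pi,A,e^{-n})$.

Suppose $W\cup T_z\subseteq S$. Then $L_z$ qualifies. An earlier $L_i$ that contains $S$ must properly contain $K$. In that case $T_i\not\subseteq K$, so $L_i$ does not qualify. Hence $A=K$ except with probability at most $Ce^{-cn}$, for constants depending on $P$. By Lemma 5.1,
$$\mathrm{hal}_n\le e^{-n}+Ce^{-cn},\qquad\mathrm{col}_n\le nCe^{-cn},\qquad\mathrm{miss}_n\le Ce^{-cn}.\qquad\blacksquare$$

**Upper Bound in Theorem 3.2.** Let $S'$ be the first $\lfloor\varepsilon n/2\rfloor$ examples and $S''$ the rest. Following [KM24], call $L_i$ with $i\le n$ *critical* if it contains $S'$ and is contained in every earlier language that contains $S'$. The critical languages form a finite chain. Let $A$ be the smallest one containing $S''$, or $\mathcal X$ if there is none.

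Condition on $S'$. If $P(A^c)>y$, then $S''$ lies in the largest critical language $L$ with $P(L^c)>y$. That language is determined by $S'$, so
$$\Pr[P(A^c)>y]\le e^{-(1-\varepsilon/2)ny}.$$

If $n\ge z$ and $W\subseteq S'$, then $K$ is critical and $A\subseteq K$. Thus $\Pr[A\not\subseteq K]$ is exponentially small, and is eventually at most $\varepsilon h/2$. Apply Lemma 5.2 with $B=1$, $\lambda=(1-\varepsilon/2)n$, and $a=(1-\varepsilon/2)h$. Since $\lambda\ge n/2$ and $\lambda a\ge(1-\varepsilon)nh$, the claim follows. $\blacksquare$

### 5.3 Type II

For a class $\mathcal C$, let $\mathrm{cl}(T)=\bigcap\{L\in\mathcal C:T\subseteq L\}$, where an empty intersection is $\mathcal X$.

**Lemma 5.3.** *Let $\mathcal C$ have star number at most $s$, where $s\ge1$. Put $b=\lceil2s/\varepsilon\rceil$. For $n\ge b$ and $y>0$,*
$$\Pr[P(\mathrm{cl}(S)^c)>y]\le b^se^{-(1-\varepsilon)ny}.$$

*Proof.* Choose a minimal $T\subseteq S$ with $\mathrm{cl}(T)=\mathrm{cl}(S)$. Minimality gives $x\notin\mathrm{cl}(T\setminus\{x\})$ for each $x\in T$. So $T$ is a star and $|T|\le s$.

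Divide the sample positions into $b$ fixed blocks of size at most $\lceil n/b\rceil$. Some $s$ blocks contain $T$. Their closure is $\mathrm{cl}(S)$, so it contains every example.

For any fixed choice of $s$ blocks, at least $n-sn/b-s\ge(1-\varepsilon)n$ examples lie outside them and are independent of their closure. If that closure misses mass more than $y$, it contains all these examples with probability at most $e^{-(1-\varepsilon)ny}$. Take a union bound over the choices. $\blacksquare$

Write $\mathcal L$ as an increasing union of classes $\mathcal C_j$ with star numbers at most $s_j<\infty$, and let $b_j$ be as in the lemma. Choose $j=j(n)\to\infty$ slowly enough that, for large $n$,
$$b_j\le n\qquad\text{and}\qquad 2b_j^{s_j}/(1-\varepsilon)\le\omega.$$
Output $\mathrm{Cap}(\pi,\mathrm{cl}(S),h)$, with the closure taken in $\mathcal C_j$. Eventually $K\in\mathcal C_j$, and then $\mathrm{cl}(S)\subseteq K$. Lemmas 5.2 and 5.3 give the Type II upper bounds. $\blacksquare$

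### 5.4 Types III and IV

**Lemma 5.4.** *If $\mathcal C$ has VC dimension at most $d$ and $a\in(0,1)$, then*
$$\Pr\big[\exists L\in\mathcal C:\ S\subseteq L,\ P(L^c)>a\big]\le9(n+1)^{2d}e^{-an}.$$

*Proof.* Draw $n^2$ further examples and put $k=\lfloor an^2\rfloor$. If such an $L$ exists, then with probability at least $1/2$ it excludes at least $k$ of the new examples.

Now fix all $n+n^2$ examples and order them uniformly at random. Languages in $\mathcal C$ exclude at most $(n+1)^{2d}$ different subsets of them. A fixed subset of size at least $k$ avoids the first $n$ positions with probability at most
$$\Big(1-\frac1{n+1}\Big)^k\le e^{-k/(n+1)}\le e^{-an+3/2}.$$
A union bound and $2e^{3/2}<9$ finish the proof. $\blacksquare$

Fix $\gamma\in(0,1/2)$ and consider the following algorithm.

> **Repeated capping for a class $\mathcal C$**
>
> 1. Set $G=\pi$ and $a=(1-2\gamma)h$.
> 2. While some $L\in\mathcal C$ has $S\subseteq L$ and $G(L^c)>(1-\gamma)h$, replace $G$ by $\mathrm{Cap}(G,L,a)$.
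> 3. Output $(1-\gamma h)G+\gamma h\,\pi$.

**Lemma 5.5.** *Suppose $K\in\mathcal C$ and $\mathcal C$ has VC dimension at most $d$. Put $\eta=9(n+1)^{2d}e^{-(1-2\gamma)nh}$. The algorithm terminates and satisfies*
$$\mathrm{hal}_n\le h,\qquad\mathrm{col}_n\le\eta\ln\frac1{\gamma h},\qquad\mathrm{miss}_n\le\eta.$$

*Proof.* A round with $v=G(L^c)$ multiplies $G(X_1)$ by $(1-a)/(1-v)\ge1+\gamma h$. Since $G(X_1)$ starts positive and cannot exceed one, the loop stops. At that point $G(K^c)\le(1-\gamma)h$, so the output has mass at most $h$ outside $K$.

By Lemma 5.4, with probability at least $1-\eta$ every $L\in\mathcal C$ containing $S$ has $P(L^c)\le a$. On this event, no round increases the divergence, by Lemma 5.1. By convexity, the output has divergence at most $\mathrm{KL}(P\|\pi)$. If moreover $\pi=P$, no round occurs and the output is $P$.

Outside this event, the output is still at least $\gamma h\,\pi$ pointwise. So the divergence increases by at most $\ln(1/(\gamma h))$, and the missed mass is at most one. $\blacksquare$

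**Type III when $nh/\ln n\to\infty$.** Write $\mathcal L$ as an increasing union of classes $\mathcal C_j$ of finite VC dimensions $d_j$. Choose $j(n)\to\infty$ with $d_{j(n)}\ln(n+1)=o(nh)$. Run repeated capping for $\mathcal C_{j(n)}$ with $\gamma=\varepsilon/4$.

Eventually $K\in\mathcal C_{j(n)}$ and $h\ge1/n$. Lemma 5.5 then gives, for large $n$, $\mathrm{hal}_n\le h$ and
$$\mathrm{col}_n,\ \mathrm{miss}_n\le e^{-(1-\varepsilon/2-o(1))nh}\le e^{-(1-\varepsilon)nh}\le\Phi((1-\varepsilon)nh).\tag{2}$$

**Type III for arbitrary $h$.** Decreasing $\omega$ strengthens the claim, so assume $\omega\le n$. Put
$$h_1=\max\Big\{h,\frac{\sqrt\omega\,\ln n}n\Big\},\qquad\theta=\frac h{h_1},\qquad t=\frac{nh}{\omega\ln n}.$$
Obtain $G$ from the preceding algorithm with rate $h_1$ and $\varepsilon=1/2$. Output $\theta G+(1-\theta)\delta_{X_1}$. For large $n$ this has hallucination rate at most $h$.

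If $\theta=1$, then (2) bounds both costs by $e^{-nh/2}\le e^{-t}\le\Phi(t)$. Otherwise $\theta=\sqrt\omega\,t$. Both costs of $G$ are eventually at most $1/2$, so for large $n$,
$$\mathrm{col}_n\le\tfrac12+\ln\frac1\theta\le\ln\frac1t\le\Phi(t),\qquad\mathrm{miss}_n\le1-\frac\theta2\le e^{-t}.\qquad\blacksquare$$

**Type IV.** Output $h\pi+(1-h)\delta_{X_1}$. Then $\mathrm{hal}_n\le h$, $\mathrm{col}_n\le\ln(1/h)\le\Phi(h)$, and $\mathrm{miss}_n\le1-h\le e^{-h}$. $\blacksquare$

## 6 Proofs from Sections 3.1 and 3.3 (Lower Bounds)

We treat the two costs together.

- For $\mathrm{col}_n$, set $\varphi(y)=y-1-\ln y$ and $\Psi=\Phi$.
- For $\mathrm{miss}_n$, set $\varphi(y)=(1-y)_+$ and $\Psi(t)=e^{-t}$.

In both cases $\varphi:[0,\infty)\to[0,\infty]$ is continuous and convex. It decreases strictly on $[0,1]$ to $\varphi(1)=0$.

Fix an algorithm achieving $(h,m)$. If its cost on $P$ is at most $m$, then taking $\pi=P$ gives
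$$\mathbb E_{S\sim P^n}\sum_{x\in\operatorname{supp}P}P(x)\,\varphi\Big(\frac{G_n(S,P)(x)}{P(x)}\Big)\le m.\tag{3}$$
Indeed, for an output $G$ the sum is $\mathrm{KL}(P\|G)-G((\operatorname{supp}P)^c)$ in the first case and the missed mass in the second. We use the cost only through (3). Thus all our lower bounds apply even if cost is charged only for perfect base models.

### 6.1 Localizing the Algorithm

Let $V_N(K)$ be the set of distributions valid for $K$ on which both guarantees hold for all $n\ge N$.

A *label* is a triple $(Q,r,N)$, where $Q$ is a finitely supported distribution with rational masses, $r\in(0,1/2)$ is rational, and $N\in\mathbb N$. There are countably many labels. A language $K$ *carries* $(Q,r,N)$ if $Q\in\Delta(K)$ and every $P\in\Delta(K)$ with $\mathrm{TV}(P,Q)\le r$ lies in the closure of $V_N(K)$.

**Lemma 6.1 (Labels Exist).** *For every $K\in\mathcal L$ and every nonempty open $O\subseteq\Delta(K)$, the language $K$ carries a label with $Q\in O$.*

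*Proof.* The sets $V_N(K)$ for $N\in\mathbb N$, together with the sets $\{P:P(x)=0\}$ for $x\in K$, cover $\Delta(K)$. The latter are closed and have empty interior. By Baire's theorem, some $V_N(K)$ is dense in a nonempty open $O'\subseteq O$. Finitely supported rational distributions are dense in $\Delta(K)$. Choose one in $O'$, and a rational radius whose closed ball lies in $O'$. $\blacksquare$

The next lemma lets us use finitely supported hard instances, although the algorithm is only guaranteed to work on valid distributions. For a function $g$ on a finite set, write $g(B)=\sum_{x\in B}g(x)$.

**Lemma 6.2 (Reduction to Finite Support).** *Suppose $K$ carries $(Q,r,N)$ and $n\ge N$. Let $P\in\Delta(K)$ have finite support $F$ and satisfy $\mathrm{TV}(P,Q)\le r$. There are functions $g_S:F\to[0,1]$, for $S\in F^n$, with the following properties.*

**(A)** *Let $B_S\subseteq F$ and $0<\beta\le\alpha$. If $\mathbb E_{P^n}P(B_S)\ge\alpha$ and $\mathbb E_{P^n}g_S(B_S)\le\beta$, then*
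$$m\ge\alpha\,\varphi(\beta/\alpha).$$

**(B)** *Suppose $L$ carries $(Q',r',N')$ with $N'\le n$. If $R\in\Delta(F\cap L)$ and $\mathrm{TV}(R,Q')\le r'$, then*
$$\mathbb E_{S\sim R^n}\,g_S(F\setminus L)\le h.$$

*Proof.* Choose $P_i\in V_N(K)$ converging to $P$. Pass to a subsequence along which the finitely many numbers $G_n(S,P_i)(x)$, for $S\in F^n$ and $x\in F$, converge. Call their limits $g_S(x)$.

Apply (3) to $P_i$, discard the nonnegative terms outside $F^n\times F$, and take the limit. This gives
$$\sum_{S\in F^n}\sum_{x\in F}P^n(S)P(x)\,\varphi\Big(\frac{g_S(x)}{P(x)}\Big)\le m.$$
Keep only the pairs with $x\in B_S$. Their weights $P^n(S)P(x)$ sum to at least $\alpha$. The weighted mean of $g_S(x)/P(x)$ over them is at most $\beta/\alpha\le1$. Jensen's inequality and the monotonicity of $\varphi$ prove (A).

For (B), fix a base model $\pi$. The map $R'\mapsto\mathbb E_{S\sim R'^n}G_n(S,\pi)(L^c)$ is $n$-Lipschitz in total variation and is at most $h$ on $V_{N'}(L)$. It is therefore at most $h$ at $R$. Apply this with $\pi=P_i$, restrict $L^c$ to $F\setminus L$, and let $i\to\infty$. $\blacksquare$

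### 6.2 Types II and III

Throughout this subsection, let $p=(1+\varepsilon/2)h+1/n$.

**Lemma 6.3.** *There is $c_\varepsilon>0$, depending only on $\varepsilon$, such that for all large $n$,*
$$(1-p)^n\varphi(h/p)\ge c_\varepsilon\Psi((1+\varepsilon)nh).$$

*Proof.* Put $t=nh$. Since $p\to0$, eventually $-\ln(1-p)\le\frac{1+\varepsilon}{1+\varepsilon/2}\,p$. Hence $(1-p)^n\ge e^{-2}e^{-(1+\varepsilon)t}$. The function
$$t\longmapsto\frac{e^{-(1+\varepsilon)t}}{\Psi((1+\varepsilon)t)}\ \varphi\Big(\frac t{(1+\varepsilon/2)t+1}\Big)$$
is positive and continuous on $(0,\infty)$. It tends to $1$ as $t\to0$ and to $\varphi(1/(1+\varepsilon/2))>0$ as $t\to\infty$. So its infimum is positive. $\blacksquare$

**Lower Bound for Type II and Theorem 3.2.** Suppose $\mathcal L$ is not identifiable. We first find languages $K$ and $L$, carrying labels $(Q,r,N)$ and $(Q',r',N')$ respectively, such that
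$$K\not\subseteq L,\qquad Q'\in\Delta(K\cap L),\qquad\mathrm{TV}(Q',Q)\le r/2.$$

*Case A ($\mathcal L$ is uncountable).* Two distinct languages carry the same label. Name them so that $K\not\subseteq L$, and take $Q'=Q$.

*Case B (some $K$ has no tell-tale).* Let $K$ carry $(Q,r,N)$. Some $L\in\mathcal L$ satisfies $\operatorname{supp}Q\subseteq L\subsetneq K$. Apply Lemma 6.1 to $L$ and the open ball of radius $r/2$ around $Q$ in $\Delta(L)$.

Now fix $x\in K\setminus L$ and let $P=(1-p)Q'+p\,\delta_x$. For large $n$ we have $\mathrm{TV}(P,Q)\le r$, so Lemma 6.2 applies.

Under $P^n$, the event $x\notin S$ has probability $(1-p)^n$. Conditioned on it, $S$ has law $Q'^n$. By (B) with $R=Q'$, the conditional mean of $g_S(x)$ is at most $h$. Apply (A) with
$$B_S=\{x\}\setminus S,\qquad\alpha=p(1-p)^n,\qquad\beta=h(1-p)^n.$$
Lemma 6.3 and $p\ge1/n$ give
$$m\ge p(1-p)^n\varphi(h/p)\ge c_\varepsilon\Psi((1+\varepsilon)nh)/n.\qquad\blacksquare$$

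**Lemma 6.4 (Stars Multiply the Cost).** *Suppose the languages carrying $(Q,r,N)$ have a star of size $k+1$, where $k\ge1$. If $n\ge N$, $kp\le r$, and the inequality of Lemma 6.3 holds at $n$, then*
$$m\ge c_\varepsilon\,kp\,\Psi((1+\varepsilon)nh).$$

*Proof.* Let the star be $\{x_0,\dots,x_k\}$, with $L_i$ excluding only $x_i$ from it. Every $L_i$ contains $\operatorname{supp}Q$, so no $x_i$ lies in $\operatorname{supp}Q$. Apply Lemma 6.2 to $L_0$ and
$$P=(1-kp)Q+p\sum_{i=1}^k\delta_{x_i}.$$

For $i\ge1$, let $R_i$ be $P$ conditioned on not drawing $x_i$. It is supported in $L_i$, and its distance from $Q$ is $(k-1)p/(1-p)\le kp\le r$. By (B),
$$\mathbb E_{P^n}[g_S(x_i)\mid x_i\notin S]\le h.$$
Apply (A) with $B_S=\{x_1,\dots,x_k\}\setminus S$, $\alpha=kp(1-p)^n$, and $\beta=kh(1-p)^n$. Then use Lemma 6.3. $\blacksquare$

**Lower Bound for Type III.** The countably many classes defined by the labels cover $\mathcal L$. One of them must therefore have infinite star number. Apply Lemma 6.4 to it with $k=\lfloor r/p\rfloor$. Eventually $kp\ge r/2$, so
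$$m\ge(c_\varepsilon r/2)\,\Psi((1+\varepsilon)nh).\qquad\blacksquare$$

### 6.3 Type IV

For some label $(Q,r,N)$, the languages carrying it have infinite VC dimension. Fix $n\ge N$ with $8h\le r$, and a set $Z$ of size $2n^2$ that they shatter. One of these languages avoids $Z$, so $Z$ is disjoint from $\operatorname{supp}Q$. Another contains $Z$, so Lemma 6.2 applies to
$$P=(1-r)Q+rU_Z.$$

We use a birthday coupling, as in [WGS24]. Draw $Y=(Y_1,\dots,Y_{n^2})$ independently and uniformly from $Z$, and let
$$R_Y=(1-r)Q+\frac r{n^2}\sum_i\delta_{Y_i}.$$
Some language carrying the label meets $Z$ exactly in the entries of $Y$. Applying (B) and averaging over $Y$ gives
$$\mathbb E_Y\,\mathbb E_{S\sim R_Y^n}\,g_S(Z\setminus Y)\le h.\tag{4}$$

Generate $S$ in (4) as follows. Draw independent uniform indices $I_1,\dots,I_n\in\{1,\dots,n^2\}$. Independently for each $j$, toss a coin to set $X_j=Y_{I_j}$ with probability $r$, and otherwise draw $X_j$ from $Q$.

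The indices are distinct with probability at least $1/2$, and conditioned on this event $S\sim P^n$. If we condition further on the indices, the coins, and $S$, the unused entries of $Y$ remain uniform. Each $x\in Z\setminus S$ is then absent from $Y$ with probability at least $1-n^2/|Z|=1/2$. So (4) implies
$$\mathbb E_{P^n}\,g_S(Z\setminus S)\le4h.$$
Also $P(Z\setminus S)\ge r/2$ for every $S$. By (A),
$$m\ge\frac r2\,\varphi\Big(\frac{8h}r\Big).$$
Since $\varphi(8h/r)/\Psi(h)\to1$ as $h\to0$, the lower bound follows. This completes the proofs of Theorems 3.1, 3.2, and 3.5. $\blacksquare$

## 7 Proofs from Section 3.2 (Tightness)

### 7.1 Proof of Theorem 3.4(1)

Let the domain be the disjoint union of the spaces $\mathbb Q^k$ for $k\ge2$. For every such $k$ and every $\theta\in\mathbb R^k$, include the language
$$L_\theta=\{x\in\mathbb Q^k:x_i<\theta_i\text{ for all }i\}.$$
For fixed $k$, a star with at least two points lies in $\mathbb Q^k$, and each of its points is the unique maximum in some coordinate. So the star number is at most $k$. The collection is uncountable, and hence has Type II.

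Fix an algorithm achieving $(h,m)$, and fix $k$. By Baire's theorem, one label is carried by $L_\theta$ for a set of $\theta$ dense in a neighborhood of some rational point $\theta^*\in\mathbb R^k$.

For a small rational $\delta>0$, the $k$ points $\theta^*+\delta e_i$ form a star of these languages. To exclude only the $i$-th point, choose $\theta$ in the open box
$$\theta_i-\theta_i^*\in(0,\delta),\qquad\theta_j-\theta_j^*\in(\delta,2\delta)\quad(j\ne i).$$
Lemma 6.4 gives $nm\ge c_\varepsilon(k-1)\Phi((1+\varepsilon)nh)$ for all large $n$. Since $k$ is arbitrary, the claim follows. $\blacksquare$

### 7.2 Proof of Theorem 3.4(2)

The construction hides the graph of a polynomial in a finite plane. Below hallucination rate $\log n/n$, nearly every point lies on many graphs that the sample has missed. We repeat this along a tree so that it survives every countable decomposition.

**The Collection.** Fix $d\ge2$. Let $\Gamma$ be the countable set of pairs $(q,f)$, where $q\ge d$ is a power of two and $f$ is a polynomial over $\mathbb F_q$ of degree less than $d$. Let $\mathcal X_d$ be the disjoint union of planes $Z_{v,q}\cong\mathbb F_q^2$, one for each finite sequence $v$ over $\Gamma$ and each such $q$.

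For $b=((q_1,f_1),(q_2,f_2),\dots)\in\Gamma^{\mathbb N}$, obtain $L_b$ from $\mathcal X_d$ by deleting, at each level $i$, the graph of $f_i$ in the plane $Z_{b_{<i},q_i}$. Our collection consists of these languages for all $d$, on the disjoint union of the domains $\mathcal X_d$.

For fixed $d$ the VC dimension is at most $d$. A shattered set lies among the deleted points of a single $L_b$. It cannot meet two levels, because every language that deletes the deeper point also deletes the shallower one. So it lies on one graph. A language that deletes $d$ points of this graph deletes all of it.

**The Hard Instance.** Suppose $(h,m)$ is achievable with $m\to0$, and that $nh\le C\ln n$ infinitely often for some $C>0$. After enlarging $h$, we may assume $h=C\ln n/n$ on an infinite set of $n$. We work along this set, and fix $d>17C+1$.

Apply Baire's theorem in $\Gamma^{\mathbb N}$. There are a label $(Q,r,N)$ and a finite sequence $v$ such that every one-step extension of $v$ extends to some $b$ for which $L_b$ carries the label.

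For large $n$, choose a power of two
$$q\in\Big(\frac r{16h},\frac r{8h}\Big],$$
so that $q=\Theta(n/\ln n)$. Write $Z=Z_{v,q}$, and let $Z_f\subseteq Z$ be the graph of $f$. For each $f$, some language carrying the label excludes exactly $Z_f$ from $Z$. The graphs cover $Z$, so $Z$ is disjoint from $\operatorname{supp}Q$. Extending $v$ with a different field size gives a language that carries the label and contains $Z$. Thus Lemma 6.2 applies to $P=(1-r)Q+rU_Z$.

**Counting Missed Graphs.** Let $\mathcal E_f$ be the event that $S\sim P^n$ misses $Z_f$. For large $n$, its probability is
$$\rho=(1-r/q)^n\ge(1-16h)^n\ge n^{-17C}.$$
Conditioning $P$ on $Z_f^c$ leaves it within distance $r$ of $Q$. So (B) gives
$$\mathbb E\big[\mathbf 1_{\mathcal E_f}\,g_S(Z_f)\big]\le\rho h.\tag{5}$$

For $x\in Z$, let $D_x$ count the missed graphs through $x$. Its mean is $\mu=q^{d-1}\rho$, which tends to infinity by the choice of $d$. Summing (5) over all $q^d$ polynomials gives
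$$\mathbb E\sum_{x\in Z}g_S(x)D_x\le\mu qh\le\mu r/8.\tag{6}$$

Distinct graphs share fewer than $d$ points. Since $n/q^2\to0$, for $f\ne f'$ we have
$$\Pr[\mathcal E_f\cap\mathcal E_{f'}]\le\Big(1-\frac{2r}q+\frac{dr}{q^2}\Big)^n\le\rho^2\Big(1+\frac{4d}{q^2}\Big)^n=(1+o(1))\rho^2.$$
Hence $\operatorname{Var}(D_x)\le\mu+o(\mu^2)$. By Chebyshev's inequality, $\Pr[D_x<\mu/2]\to0$ uniformly in $x$.

Let $B_S=\{x\in Z:D_x\ge\mu/2\}$. For large $n$ we have $\mathbb E\,P(B_S)\ge r/2$, while (6) gives $\mathbb E\,g_S(B_S)\le r/4$. By (A), $m\ge(r/2)\varphi(1/2)$ infinitely often. This contradicts $m\to0$.

Finally, the collection is a countable union of classes of finite VC dimension. We have just shown that it cannot achieve $h=O(1/n)$ with $m\to0$. By Corollary 3.3, it has Type III. $\blacksquare$
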